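# Fair Clustering with Overlapping Groups in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(\alpha,\beta)$-fair clustering, each of $\ell$ possibly overlapping groups must hold a bounded share of each of $k$ clusters. Bandyapadhyay, Fomin and Simonov gave algorithms that meet these constraints exactly. Their running times contain the factor $(k\Gamma)^{O(k\Gamma)}$, where $\Gamma\le 2^\ell$ counts the combinations of groups in the data, and so can be doubly exponential in $\ell$. We show that $\Gamma$ is not needed in the exponent. The same approximation guarantees are achievable with the factor $(k\Gamma/\epsilon)^{O(k\ell)}$, in time near-linear in the number of points. Moreover, an optimal fair assignment to given centers can be computed deterministically in time $\Gamma^{O(k\ell)}(k\ell)^{O(k^2\ell)}$ times a polynomial. The exact algorithm splits the input into two halves of low discrepancy and guesses one short vector. After that guess, a sequence of small coreset-like summaries converges to the optimum without further branching.

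## 1 Introduction

A clustering is fair if no protected group is over- or underrepresented in any cluster. This requirement goes back to Chierichetti et al. [6]. In the general model of Bercea et al. [5] and Bera et al. [4], there are $\ell$ groups, and group $i$ must make up between a $\beta_i$ and an $\alpha_i$ fraction of every cluster. The groups in [4] may overlap, as they do whenever several attributes are protected at once. The polynomial-time algorithms in both papers violate the constraints by additive terms.

Bandyapadhyay, Fomin and Simonov [2] removed the violation by allowing fixed-parameter running times. They call two points equivalent if they belong to the same groups, and write $\Gamma$ for the number of equivalence classes. Their algorithms build a coreset and assign it to candidate centers using a mixed-integer program. The program has one integer variable for each pair of a center and a class, and solving it costs a factor $(k\Gamma)^{O(k\Gamma)}$.

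The constraints, however, mention only $k(\ell+1)$ numbers: the cluster sizes and the group counts. Ten binary attributes give $\ell=20$, while $\Gamma$ can be $1024$. This suggests a question that, to our knowledge, has not been raised.

> *Must an exactly fair algorithm pay in the exponent for every intersection of groups, or only for the groups?*

It does not suffice to require integrality of the $k(\ell+1)$ counts alone. Take four points whose sets of groups are $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\emptyset$. Splitting each point evenly between two centers gives clusters of size two that contain one member of each group. No pair of actual points has these counts.

### 1.1 Our Results and Contributions

We show that paying for the groups is enough. Our first result concerns assignment to given centers.

**Theorem 1.1 (Informal).** *An optimal $(\alpha,\beta)$-fair assignment can be found deterministically in time $\Gamma^{O(k\ell)}(k\ell)^{O(k^2\ell)}$ times a polynomial, for arbitrary assignment costs. If $k$ is fixed, or if the objective is $k$-means in a fixed dimension, the factor is $(k\Gamma)^{O(k\ell)}$.*

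Even when $\Gamma=2^\ell$, the factor is only $2^{O(k\ell^2+k^2\ell\log(k\ell))}$. If the cost may be approximate, the exponent is linear in $k$ in every metric space. Fairness remains exact.

**Theorem 1.2 (Informal).** *Metric $(\alpha,\beta)$-fair $k$-median and $k$-means have randomized $(3+\epsilon)$- and $(9+\epsilon)$-approximations running in time $(k\Gamma/\epsilon)^{O(k\ell)}\,n\log n$. In $\mathbb R^d$, both have $(1+\epsilon)$-approximations running in time $2^{\tilde O(k/\epsilon^{O(1)})}(k\Gamma/\epsilon)^{O(k\ell)}\,nd\log n$.*

The formal versions are Theorems 5.1, 6.1 and 7.1. If every point lies in a bounded number of groups, then $\Gamma=\ell^{O(1)}$. For fixed $\epsilon$, Theorem 1.2 then gives the factor $(k\ell)^{O(k\ell)}$, which [2] obtains for *disjoint* groups. For disjoint groups themselves we gain nothing.

| Problem | [2] | This paper |
|---|---|---|
| Optimal assignment | $(k\Gamma)^{O(k\Gamma)}$ | $\Gamma^{O(k\ell)}(k\ell)^{O(k^2\ell)}$ |
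| Optimal assignment, fixed $k$ or $k$-means in fixed dimension | $(k\Gamma)^{O(k\Gamma)}$ | $(k\Gamma)^{O(k\ell)}$ |
| Metric and Euclidean approximations, fixed $\epsilon$ | $(k\Gamma)^{O(k\Gamma)}$ | $(k\Gamma)^{O(k\ell)}$ |

*Table 1: Dependence of the running time on the parameters.*

### 1.2 Comparison with Related Work

The assignment algorithm of [2, Theorem 8.2] has been reused for other objectives [1], and later approximation schemes keep the parameter $\Gamma$ [8]. The integer programming algorithm of Reis and Rothvoss [19] lowers the base of its running time to $\log(k\Gamma)$, but leaves the exponent $k\Gamma$.

The closest other results concern integer programs whose matrix has $m$ rows and entries bounded by $\Delta$. For $N$ bounded variables and a fixed right-hand side, Rohwedder and Węgrzycki [20] obtain the factor $(Nm\Delta)^{O(m)}$. Fairness does not fit this form, because $\alpha$ and $\beta$ can have large denominators. Dadush et al. [10] allow a convex constraint on the right-hand side, in time $N^m(m\Delta)^{O(m^2)}$. This covers fair assignment with $k=2$, but with $\ell$ in the exponent of $n$. For larger $k$, both results would need an additional row for every point.

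Our Theorem 4.1 is a relative of these results in which the additional rows are free. Dhar, Randolph and Węgrzycki [11] have recently studied polyhedral constraints on the image of an integer program. We have not seen their theorems, and cannot rule out an overlap with Theorem 4.1. Our main technical contribution is Theorem 5.1.

### 1.3 Other Related Work

Several ingredients are borrowed. Dynamic programming over right-hand sides is due to Papadimitriou [18]. Bounding the support of an optimal solution by pigeonhole follows Eisenbrand and Shmonin [13]. Dadush, Eisenbrand and Rothvoss [9] guess a residue of the optimum so that averages of solutions stay integral. Ligthart [16] uses convexity on residue classes for block-structured programs, with a doubly exponential dependence on the parameters. Our guess plays the role of such a residue.

Low-discrepancy halving is a classical way to compress point sets, and the dyadic argument in Lemma 5.2 is the standard one for boxes [17]. Jansen and Rohwedder [21] use discrepancy to split solutions of integer programs.

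**Organization.** Section 2 fixes notation and Section 3 outlines the ideas. Section 4 treats instances with few weighted points. Sections 5 and 6 give the exact algorithms, and Section 7 the approximations. Section 8 lists open questions.

## 2 Preliminaries

Let $P$ be a set of $n$ points with groups $P_1,\dots,P_\ell\subseteq P$ and equivalence classes $P^1,\dots,P^\Gamma$. We assume $n,k\ge2$, and write $[k]=\{1,\dots,k\}$.

**Definition 2.1.** Given rational $\alpha,\beta\in[0,1]^\ell$, an assignment $x:P\to[k]$ is *fair* if
$$\beta_i\,|x^{-1}(j)|\le |x^{-1}(j)\cap P_i|\le\alpha_i\,|x^{-1}(j)|\qquad\text{for all } i\in[\ell],\ j\in[k].$$
Its cost is $c(x)=\sum_p c(p,x(p))$. Here $c(p,j)$ is the distance from $p$ to the $j$-th center for $k$-median, and the squared distance for $k$-means. In the assignment problem the centers are given. In the clustering problem they must be chosen as well.

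Form the $0/1$ matrix whose rows are the indicator vectors of $P,P_1,\dots,P_\ell$, and let $r$ be its rank. Then
$$r\le\min\{\ell+1,\Gamma\}.$$
Keep $r$ linearly independent rows, and let $a_p\in\{0,1\}^r$ be the column of $p$. Two points are equivalent exactly when they have the same column.

Put $m=kr$, and view $\mathbb R^m$ as $k$ blocks of length $r$. Let $v(p,j)\in\{0,1\}^m$ equal $a_p$ in block $j$ and zero elsewhere. The *load* of an assignment $x$ of a subset $S\subseteq P$ is
$$A(x)=\sum_{p\in S}v(p,x(p)).$$
Cluster sizes and group counts are linear functions of the load. Hence an assignment of $P$ is fair if and only if its load lies in a certain rational polyhedron, which Gaussian elimination produces in polynomial time. We solve the following more general problem.

**Definition 2.2 (Polyhedral Assignment).** We are given $s$ points with vectors $a_p\in\{0,1\}^r$, positive integer weights $w_p$ and integer costs $c(p,j)$, together with a rational polyhedron $K\subseteq\mathbb R^m$. The task is to minimize $\sum_{p,j}c(p,j)x_{pj}$ over all $x\in\mathbb Z_{\ge0}^{s\times k}$ such that
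$$\sum_j x_{pj}=w_p\ \text{ for all }p,\qquad A(x):=\sum_{p,j}x_{pj}\,v(p,j)\in K,$$
or to report that no such $x$ exists.

Costs may be negative, and rational costs can be scaled to integers. We write $L$ for the bit size of the instance.

**Proposition 2.3 (Kannan [15]).** *An integer linear program with $q$ variables and bit size $L$ can be solved in time $q^{O(q)}L^{O(1)}$.*

**Proposition 2.4 (Beck and Fiala [3]).** *If every element of a finite set system lies in at most $D$ sets, then one can find in polynomial time a two-coloring in which the two color counts of every set differ by at most $2D$.*

Finally, the series for $e^{\ln n}$ shows that for every positive integer $u$,
$$(\ln n)^u\le u!\cdot n. \tag{1}$$

## 3 Our Techniques

**Few weighted points.** Any part of an optimal assignment is optimal for its own load. A part with polynomially many units can therefore be recovered by guessing $m$ polynomially bounded integers. We guess two such parts: one contains all small entries of the solution, and the other names a main center for each point. Fewer than $2m$ unknowns remain. Running this algorithm on a coreset gives Theorem 1.2.

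**From approximate to exact.** To reach the optimum, one would like to rebuild the coreset around the current solution with increasing accuracy. The obstacle is that nearly optimal fair assignments can be far apart, so accuracy near one of them need not help with the optimum.

We split $P$ into halves $P^+$ and $P^-$, and guess the difference $\sigma$ between the loads of the optimum $x^*$ on the two halves. Low discrepancy keeps $\sigma$ short. We then solve the problem on $P^+$ alone, under the constraint $2A(y)-\sigma\in K$.

Every solution $y$ of this problem can be joined with $x^*$ on $P^-$ to form a fair assignment. If $y$ is nearly optimal, so is the joined assignment, and duality provides center prices under which both of its parts are nearly optimal. The two halves look alike, so the same prices also fit $x^*$ on $P^+$, apart from a few points. Thus every nearly optimal $y$ shares its prices with the optimum. This is what makes a summary built around $y$ accurate at $x^*$.

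## 4 Assignment for Few Weighted Points

**Theorem 4.1.** *Polyhedral Assignment with $s$ weighted points can be solved deterministically in time $(sm)^{O(m)}L^{O(1)}$.*

Order $\mathbb Z^{s\times k}$ by cost, breaking ties lexicographically. This total order $\prec$ is invariant under translation. Put $\tau=8m^2$ and $B=k\tau$, and call a point *big* if $w_p>B$.

For $w'\in\{0,\dots,B\}^s$, consider the nonnegative integer matrices with row sums $w'$. Let $T(w')$ contain, for every attainable load, the $\prec$-least such matrix with that load. Loads lie in $\{0,\dots,sB\}^m$, so $|T(w')|\le(sB+1)^m$. To compute $T(w')$, add the units one at a time, and after each step retain only the $\prec$-least matrix for each load. Translation invariance makes this correct, and the time is $(sm)^{O(m)}L^{O(1)}$.

**The algorithm.** Enumerate all triples consisting of

1. a matrix $y\in T(w')$, where $w'_p=\min\{w_p,B\}$;
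2. a matrix in $T(w'')$, where $w''$ is the indicator vector of the big points, read as a choice of one center $u(p)$ for each big point;
3. a set $E$ of fewer than $2m$ pairs $(p,j)$ with $p$ big and $j\ne u(p)$.

For each triple, find the cheapest feasible solution of the form $y+z$, where $z\ge0$ is integral and supported on $E$ and the pairs $(p,u(p))$. The row sums determine the entries $z_{p,u(p)}$ from the others, so this is an integer program with $|E|$ variables. Return the best solution found.

### 4.1 The Analysis

There are at most $(sB+1)^m(s+1)^m(sk+1)^{2m}$ triples. Since $k\le m$, Proposition 2.3 gives the running time.

Suppose that the instance is feasible, and let $x^*$ be its $\prec$-least solution. We show that some triple allows $x^*$.

**Observation 4.2.** *If $0\le y\le x^*$ is integral and has row sums $\hat w\in\{0,\dots,B\}^s$, then $y\in T(\hat w)$.*

*Proof.* If $y'\prec y$ were nonnegative with the same row sums and load, then $x^*-y+y'$ would be feasible and would precede $x^*$. ∎

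Call a pair $(p,j)$ *heavy* if $p$ is big and $x^*_{pj}\ge\tau$. Every big point has a heavy pair; choose one and call it $(p,u(p))$. By Observation 4.2, this choice $u$ is enumerated. Let $E$ consist of the other heavy pairs.

**Lemma 4.3.** $|E|<2m$.

*Proof.* Otherwise take $2m$ pairs from $E$. For each such pair $e=(p,j)$, let
$$b_e=v(p,j)-v(p,u(p))\in\{-1,0,1\}^m.$$
There are $(4m+1)^{2m}$ ways to give these vectors coefficients in $\{0,\dots,4m\}$. The resulting sums take at most $(16m^2+1)^m<(4m+1)^{2m}$ values. Hence $\sum_e g_eb_e=0$ for some nonzero integer vector $g$ with $|g_e|\le4m$.

Let $h$ be the matrix that, for each chosen $e=(p,j)$, adds $g_e$ at $(p,j)$ and subtracts $g_e$ at $(p,u(p))$. Then $h\neq0$, its row sums and load are zero, and it is supported on heavy pairs. Its entries have absolute value at most $8m^2=\tau$. Thus both $x^*+h$ and $x^*-h$ are feasible. One of them precedes $x^*$, a contradiction. ∎

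Define $y\le x^*$ as follows. For a point that is not big, copy its row of $x^*$. For a big point, copy the entries that are not heavy, which sum to less than $B$. Then add units from its heavy entries until the row sum is $B$.

By Observation 4.2, $y$ is enumerated. The difference $x^*-y$ is supported on heavy pairs, so the triple $(y,u,E)$ allows $x^*$. This proves Theorem 4.1.

## 5 Exact Assignment

We now remove the number of points from the base of the exponential.

**Theorem 5.1.** *Polyhedral Assignment with $n$ points of unit weight and $\Gamma$ distinct vectors $a_p$ can be solved deterministically in time $\Gamma^{O(kr)}(kr)^{O(k^2r)}L^{O(1)}$.*

First we break ties. Identify $P$ with $[n]$, and replace $c(p,j)$ by $(kn^2+1)\,c(p,j)+jp$. The added terms total at most $kn^2$, so an optimum for the new costs is optimal for the old ones. For $i\ne j$, define
$$f_{ji}(p)=c(p,j)-c(p,i).$$
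Each $f_{ji}$ is injective. Indeed, for $p\ne q$, the difference $f_{ji}(p)-f_{ji}(q)$ is congruent to $(j-i)(p-q)\not\equiv0$ modulo $kn^2+1$.

A *$j$-corner* of the class $P^t$ is a set of the form
$$\{p\in P^t: f_{ji}(p)\le\theta_i\ \text{ for all } i\ne j\},\qquad\theta_i\in\mathbb R.$$
The intersection of two $j$-corners of $P^t$ is again a $j$-corner. Put $\lambda=\lfloor\log_2n\rfloor+1$ and $\Delta=2k\lambda^{2k-2}$.

**Lemma 5.2.** *In time $(nk\lambda^k)^{O(1)}$ one can partition $P$ into $P^+$ and $P^-$ so that every corner $Q$ satisfies $\bigl||Q\cap P^+|-|Q\cap P^-|\bigr|\le\Delta$.*

*Proof.* Fix $t$ and $j$, and sort $P^t$ by each of the $k-1$ functions $f_{ji}$. In each order, take the dyadic intervals of lengths $1,2,\dots,2^{\lambda-1}$. A *box* is a nonempty intersection of one such interval from each order.

Over all $t$ and $j$, a point lies in at most $k\lambda^{k-1}$ boxes. Proposition 2.4 gives a partition in which every box has imbalance at most $2k\lambda^{k-1}$. A corner is an intersection of prefixes, and each prefix is a disjoint union of at most $\lambda$ dyadic intervals. Hence a corner is a disjoint union of at most $\lambda^{k-1}$ boxes. ∎

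Fix this partition. For $\sigma\in\mathbb Z^m$, define two *half problems*:
$$H^+(\sigma):\quad\min\{c(y): y:P^+\to[k],\ 2A(y)-\sigma\in K\},$$
$$H^-(\sigma):\quad\min\{c(y): y:P^-\to[k],\ 2A(y)+\sigma\in K\}.$$

**Observation 5.3.** *If $y^+$ is feasible for $H^+(\sigma)$ and $y^-$ is feasible for $H^-(\sigma)$, then $y^+\cup y^-$ is feasible for the original instance.*

*Proof.* Its load is the midpoint of $2A(y^+)-\sigma$ and $2A(y^-)+\sigma$, and $K$ is convex. ∎

If the instance is feasible, fix an optimum $x^*$. Let $x^+$ and $x^-$ be its restrictions to the two halves, and put $\sigma^*=A(x^+)-A(x^-)$. The main step is the following lemma.

**Lemma 5.4.** *There is a procedure Refine that takes a feasible solution $y$ of $H^+(\sigma)$ and an integer $\delta\ge1$, and returns a feasible solution $y'$. It uses polynomial time and one call to Theorem 4.1 with $\Gamma(k\lambda)^{O(k)}$ weighted points. If $\sigma=\sigma^*$ and $c(y)\le c(x^+)+\delta$, then $c(y')\le c(x^+)+\delta/2$. The same holds for $H^-$ and $x^-$.*

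**The algorithm.** Let $\delta_0$ be the least power of two that is at least $2n\max_{p,j}|c(p,j)|$. For every integer vector $\sigma$ with $\|\sigma\|_\infty\le\Gamma\Delta$, do the following.

1. Find a feasible solution of each half problem. To do so, merge the points of each class in that half into one weighted point of zero cost, and apply Theorem 4.1. If either problem is infeasible, discard $\sigma$.
2. Apply Refine to each of the two solutions successively with $\delta=\delta_0,\delta_0/2,\dots,1$.
3. Record the union of the two results.

Return the cheapest recorded assignment, or report infeasibility if there is none.

### 5.1 The Analysis

Every recorded assignment is feasible by Observation 5.3. We check that $\sigma^*$ is among the vectors tried.

**Lemma 5.5.** *For all $t$ and $j$, the set $Q_{tj}=\{p\in P^t:x^*(p)=j\}$ is a $j$-corner.*

*Proof.* The empty set is a corner, so let $Q_{tj}\ne\emptyset$ and put $\theta_i=\max_{p\in Q_{tj}}f_{ji}(p)$. The resulting corner contains $Q_{tj}$.

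Let $q\in P^t$ have $x^*(q)=i\ne j$. Exchanging the centers of $q$ and any $p\in Q_{tj}$ preserves the load, and changes the cost by $f_{ji}(q)-f_{ji}(p)$. This number is nonnegative by optimality and nonzero by injectivity. Thus $f_{ji}(q)>\theta_i$, and $q$ lies outside the corner. ∎

Each coordinate of $\sigma^*$ is a sum of signed imbalances of at most $\Gamma$ sets $Q_{tj}$. Therefore $\|\sigma^*\|_\infty\le\Gamma\Delta$. Moreover,
$$2A(x^+)-\sigma^*=A(x^*)=2A(x^-)+\sigma^*,$$
so both half problems are feasible for $\sigma^*$.

The solutions from Step 1 cost at most $c(x^\pm)+\delta_0$. By Lemma 5.4, those from Step 2 cost at most $c(x^\pm)+1/2$. Costs are integers, so they cost at most $c(x^\pm)$, and their union is optimal.

There are $(2\Gamma\Delta+1)^m$ vectors $\sigma$, and each needs polynomially many calls to Theorem 4.1. The total time is
$$(\Gamma m)^{O(m)}(k\lambda)^{O(km)}L^{O(1)}.$$
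By (1), $\lambda^{O(km)}\le(km)^{O(km)}\,n$. Substituting $m=kr$ gives the bound in Theorem 5.1. It remains to prove Lemma 5.4.

### 5.2 Proof of Lemma 5.4

The two halves are symmetric, so we treat $P^+$.

#### 5.2.1 The Summary

For a class $t$ and a center $j$, let $S_{tj}=\{p\in P^+\cap P^t:y(p)=j\}$. The *switching cost* of $p\in S_{tj}$ to center $i$ is
$$g(p,i)=c(p,i)-c(p,j).$$
For each $i\ne j$, list $S_{tj}$ as $p_1,p_2,\dots$ in increasing order of $g(\cdot,i)$. The *$i$-anchor* of $p_h$ is $p_{h'}$, where $h'$ is the largest power of two not exceeding $h$. The *$i$-excess* of $p_h$ is
$$e(p_h,i)=g(p_h,i)-g(p_{h'},i)\ge0.$$

Put $\eta=1/(8k)$ and $\gamma=\delta/(4n)$. If $e(p,i)\le\delta$, the *$i$-level* of $p$ is the least integer $u\ge0$ with $e(p,i)\le\gamma(1+\eta)^u$. Otherwise its $i$-level is $\infty$.

Partition each $S_{tj}$ into *buckets* of points that have the same $i$-anchor and $i$-level for every $i\ne j$. For each $i$ there are at most $\lambda$ anchors and $O(k\lambda)$ levels. The total number of buckets is therefore $\Gamma(k\lambda)^{O(k)}$.

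Let $\bar g(p,i)$ be the maximum of $g(\cdot,i)$ over the bucket of $p$. Then $\bar g(p,y(p))=0$. For $i\ne y(p)$, the definition of the levels gives
$$e(p,i)\le\delta\quad\Longrightarrow\quad\bar g(p,i)\le g(p,i)+\eta\,e(p,i)+\gamma. \tag{2}$$

Put $b=2k\Delta$. In each bucket and for each $i\in[k]$, *mark* $b$ points with the smallest values of $g(\cdot,i)$, or all points if there are fewer. The *summary* consists of

- every marked point $p$, with weight one and costs $g(p,\cdot)$;
- for every bucket with unmarked points, one point whose weight is their number and whose costs are the values $\bar g$ of the bucket.

Each summary point has the vector of its class. The summary has at most $kb+1$ points per bucket, hence $\Gamma(k\lambda)^{O(k)}$ points in all.

Refine solves the summary with the polyhedron $(K+\sigma)/2$. This instance is feasible because $y$ is. The procedure then distributes the units of each merged point arbitrarily among the points it represents. The resulting assignment $y'$ has the same load as the summary solution, so it is feasible. Since $g\le\bar g$,
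$$c(y')\le c(y)+\mathrm{OPT}(\text{summary}). \tag{3}$$

#### 5.2.2 Common Prices

From now on, assume that $\sigma=\sigma^*$ and $c(y)\le c(x^+)+\delta$. Given price vectors $\pi^1,\dots,\pi^\Gamma\in\mathbb R^k$, define the *reduced cost* of $p\in P^t$ at center $j$ as
$$\rho(p,j)=c(p,j)-\pi^t_j-\min_{i\in[k]}\bigl(c(p,i)-\pi^t_i\bigr)\ge0.$$
The prices appear only in the analysis.

**Claim 5.6.** *There are prices, and a set $Z\subseteq P^+$ with at most $b$ points in each class, such that*
$$\sum_{p\in P^+}\rho(p,y(p))+\sum_{p\in P^+\setminus Z}\rho(p,x^*(p))\le\delta. \tag{4}$$

*Proof.* By Observation 5.3, the assignment $z=y\cup x^-$ is feasible. Its cost is at most $c(x^*)+\delta$. Let $z'$ be a cheapest assignment that sends as many points of each class to each center as $z$ does. It has the same load as $z$, so $c(z')\ge c(x^*)$.

On each class, $z'$ solves a transportation problem. Linear programming duality gives prices with $\rho(p,z'(p))=0$ for all $p$. As $z$ and $z'$ have the same counts, the prices cancel in the following sum:
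$$\sum_{p\in P^+}\rho(p,y(p))+\sum_{p\in P^-}\rho(p,x^*(p))=c(z)-c(z')\le\delta. \tag{5}$$

We transfer the second sum to $P^+$. Fix $t$. For $\theta\ge0$, let $N^\pm(\theta)$ count the points $p\in P^\pm\cap P^t$ with $\rho(p,x^*(p))>\theta$.

The condition $\rho(p,j)\le\theta$ says that $f_{ji}(p)\le\theta+\pi^t_j-\pi^t_i$ for all $i\ne j$, so it defines a $j$-corner. By Lemma 5.5, both $Q_{tj}$ and $\{p\in Q_{tj}:\rho(p,j)\le\theta\}$ are corners. Their set difference therefore has imbalance at most $2\Delta$. Summing over $j$ gives
$$N^+(\theta)\le N^-(\theta)+b.$$

Put into $Z$ the $b$ points of $P^+\cap P^t$ with the largest values of $\rho(p,x^*(p))$, or all points if there are fewer. For every $\theta\geq0$, at most $\max\{N^+(\theta)-b,0\}\le N^-(\theta)$ of the remaining values exceed $\theta$. Integrating over $\theta$ yields
$$\sum_{p\in(P^+\cap P^t)\setminus Z}\rho(p,x^*(p))\le\sum_{p\in P^-\cap P^t}\rho(p,x^*(p)).$$
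Sum over $t$ and apply (5). ∎

#### 5.2.3 The Optimum Survives in the Summary

We first bound the rounding error outside $Z$.

**Claim 5.7.** $\displaystyle\sum_{p\in P^+\setminus Z}\bigl(\bar g(p,x^*(p))-g(p,x^*(p))\bigr)\le\delta/2$.

*Proof.* Points with $x^*(p)=y(p)$ contribute zero. Let $p\in S_{tj}\setminus Z$ have $x^*(p)=i\ne j$. Write $p=p_h$ in the order by $g(\cdot,i)$, and call $q=p_{\lceil h/2\rceil}$ its *partner*. The partner comes no later than the $i$-anchor of $p$, and lies in the same class. Therefore
$$
\begin{aligned}
e(p,i)&\le g(p,i)-g(q,i)\\
&=\rho(p,i)-\rho(p,j)-\rho(q,i)+\rho(q,j)\\
&\le\rho(p,x^*(p))+\rho(q,y(q)).
\end{aligned}
$$
By (4), this is at most $\delta$, so (2) applies to $p$.

For each $i$, a point $q$ is the partner of at most two points. Hence, again by (4), these excesses sum to at most $2k\delta$. By (2), the total error is at most $2k\delta\eta+n\gamma=\delta/2$. ∎

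The marked points allow us to treat $Z$ with no error.

**Claim 5.8.** *There is a permutation $\phi$ of $P^+$ that preserves every bucket, such that for each $p\in Z$ the point $\phi(p)$ is marked and $g(\phi(p),x^*(p))\le g(p,x^*(p))$.*

*Proof.* Work within one bucket, which contains at most $b$ points of $Z$. Map the marked points of $Z$ to themselves, and then process the unmarked points $p\in Z$ in turn.

For $i=x^*(p)$, each of the $b$ points marked for $i$ has switching cost to $i$ at most $g(p,i)$. At most $b-1$ images are already in use, so one of these points can serve as $\phi(p)$. Extend the resulting injection to a permutation of the bucket. ∎

Assign each point $\phi(p)$ to the center $x^*(p)$. Buckets lie within classes, so this assignment has load $A(x^+)$ and defines a feasible solution of the summary.

In the summary, the unit $\phi(p)$ costs at most $g(p,x^*(p))$ if $p\in Z$, and at most $\bar g(p,x^*(p))$ otherwise. By Claim 5.7,
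$$\mathrm{OPT}(\text{summary})\le\sum_{p\in P^+}g(p,x^*(p))+\delta/2=c(x^+)-c(y)+\delta/2.$$
Together with (3), this gives $c(y')\le c(x^+)+\delta/2$. Lemma 5.4, and with it Theorem 5.1, is proved.

## 6 Exact Assignment for $k$-means in $\mathbb R^d$

The extra factor $k$ in the exponent of Theorem 5.1 reflects the dimension of the corners and buckets. For squared Euclidean distances it can be replaced by $d$.

**Theorem 6.1.** *For rational points and centers in $\mathbb R^d$, an optimal fair $k$-means assignment can be found deterministically in time $\Gamma^{O(kr)}(kr)^{O(dkr)}L^{O(1)}$.*

We use a short form of inclusion–exclusion, known from Edelsbrunner [12].

**Proposition 6.2.** *Let $Q=\bigcap_iH_i$ be a nonempty intersection of finitely many closed halfspaces. Then*
$$\mathbf 1_Q=\sum_I(-1)^{|I|}\prod_{i\in I}(1-\mathbf 1_{H_i}),$$
*where $I$ ranges over the index sets, including $\emptyset$, for which $Q\cap\bigcap_{i\in I}\partial H_i\ne\emptyset$.*

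*Proof.* At a point of $Q$, only $I=\emptyset$ contributes. At $z\notin Q$, the sum is one minus the Euler characteristic of the nerve of the faces $Q\cap\partial H_i$ with $z\notin H_i$. The union of these faces is the part of $Q$ visible from $z$. Central projection from $z$ maps it homeomorphically onto a nonempty convex set. By the nerve theorem, the Euler characteristic is one. ∎

*Proof of Theorem 6.1.* Put $D=d+1$. If $D>k$, use Theorem 5.1. Otherwise, append to each point its index in $[n]$. After tie-breaking, every $f_{ji}$ is a nonconstant affine function on $\mathbb R^D$. We improve two counts in Section 5.

*The imbalance.* Call a subset of a class *simple* if, for a single $j$, it is defined by at most $D$ inequalities of the form $f_{ji}>\theta_i$. There are at most $k^{D+1}$ ways to choose $j$ and the indices $i$. The proof of Lemma 5.2, applied to all these choices with decreasing orders, makes the imbalance of every simple set at most $2k^{D+1}\lambda^{2D}$.

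Given a nonempty corner, increase its thresholds by small generic amounts. The corner keeps the same points, and no $D+1$ of its bounding hyperplanes meet. Proposition 6.2 expresses it as a signed sum of at most $k^D$ simple sets. We may therefore take $\Delta=(k\lambda)^{O(D)}$.

*The buckets.* Within $S_{tj}$, the pair formed by the $i$-anchor and the $i$-level is constant on each of $O(k\lambda^2)$ intervals of values of $g(\cdot,i)$. The buckets are thus determined by an arrangement of $O(k^2\lambda^2)$ hyperplanes in $\mathbb R^D$, which has $(k\lambda)^{O(D)}$ faces.

The rest of Section 5 is unchanged. The time becomes $(\Gamma m)^{O(m)}(k\lambda)^{O(Dm)}L^{O(1)}$, and (1) gives the stated bound. ∎

Since $r\le\min\{\ell+1,\Gamma\}$, Theorems 5.1 and 6.1 imply Theorem 1.1.

## 7 Approximation Algorithms for Fair Clustering

In this section $0<\epsilon\le1$, and running times omit a factor polynomial in the bit length of a single input number. Irrational distances may be rounded within a factor $1+\epsilon$.

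**Theorem 7.1.** *There are randomized algorithms that always return a fair clustering and, with constant probability, achieve the following guarantees.*

1. *In general metrics, ratio $3+\epsilon$ for $k$-median and $9+\epsilon$ for $k$-means, in time $(k\Gamma/\epsilon)^{O(k\ell)}\,n\log n$.*
2. *In $\mathbb R^d$, ratio $1+\epsilon$ for both objectives, in time $2^{\tilde O(k/\epsilon^{O(1)})}(k\Gamma/\epsilon)^{O(k\ell)}\,nd\log n$.*

For centers $C$ and a $k\times\Gamma$ nonnegative integer matrix $M$, let $\mathrm{cost}(P,M,C)$ be the least cost of sending $M_{jt}$ points of class $t$ to center $j$, for all $j$ and $t$. For a weighted set $W$, define $\mathrm{cost}(W,M,C)$ in the same way, counting units of weight. We need two known results.

**Proposition 7.2 ([2, Theorems 5.1 and 7.2, Lemma 8.4], with integer weights as in Section 8 there).** *Given $P$ and $C$, one can compute in time $O(n(k+\ell))$ a set $W\subseteq P$ of $\Gamma(k\log n/\epsilon)^{O(1)}$ points, with integer weights that preserve the size of every class. Any integral fair assignment $\psi$ of $W$ can be turned, in time $\Gamma k^3\epsilon^{-O(1)}n\log n$, into an assignment of $P$ with the same matrix $M$. With probability at least $1-1/n$, the following hold for the chosen objective:*

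- *$\mathrm{cost}(W,M,C)\le(1+\epsilon)\,\mathrm{cost}(P,M,C)$ for all $M$;*
- *the assignment obtained from $\psi$ costs at most $1+\epsilon$ times as much as $\psi$.*

*In $\mathbb R^d$ the times are multiplied by $d$.*

**Proposition 7.3 ([14] for metrics, [7] for $\mathbb R^d$).** *One can compute a random list of sets of $k$ centers with the following property. For any fixed partition of $P$ into $k$ clusters, with probability at least $1/2$, some set in the list serves that partition at cost at most $R$ times the cost of its best centers.*

- *In general metrics, $R=3+\epsilon$ for $k$-median and $R=9+\epsilon$ for $k$-means. The list has size $(k/\epsilon)^{O(k)}$ and takes time $(k/\epsilon)^{O(k)}n$.*
- *In $\mathbb R^d$, $R=1+\epsilon$. The list has size $2^{\tilde O(k/\epsilon^{O(1)})}$ and takes time $2^{\tilde O(k/\epsilon^{O(1)})}nd$.*

*Proof of Theorem 7.1.* For each $C$ in the list, compute $W$ and find an optimal fair assignment of $W$ by Theorem 4.1. Turn it into an assignment of $P$, and return the cheapest result over all $C$. Fairness depends only on the matrix $M$, so every result is fair.

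Let $M^*$ be the matrix of an optimal fair clustering. With probability at least $1/2$, some $C$ in the list, suitably numbered, satisfies $\mathrm{cost}(P,M^*,C)\le R\cdot\mathrm{OPT}$. Proposition 7.2 needs to succeed only for this $C$. In that case the output costs at most
$$(1+\epsilon)\,\mathrm{cost}(W,M^*,C)\le(1+\epsilon)^2R\cdot\mathrm{OPT}.$$
Scaling $\epsilon$ by a constant gives the stated ratios.

Each call to Theorem 4.1 has the exponential factor $(\Gamma m\log n/\epsilon)^{O(m)}$. By (1) and $r\le\min\{\ell+1,\Gamma\}$, this is at most $(k\Gamma/\epsilon)^{O(k\ell)}\,n$. Adding the times in Proposition 7.2 and multiplying by the size of the list completes the proof. ∎

**Other constraints.** The proofs use only that the allowed cluster sizes and group counts are described by linear inequalities. Theorems 5.1 and 6.1 therefore also allow capacities, lower bounds on cluster sizes, and bounds on the ratio of two groups, in any combination with fairness. The same holds for Theorem 7.1 when the constraints are invariant under renumbering the clusters.

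## 8 Conclusions and Open Questions

Exact fairness for overlapping groups can be enforced with only the number of groups in the exponent. The number of their intersections remains in the base. We do not claim that these bounds are optimal, and we leave three questions open.

First, can an optimal assignment be found with the factor $(k\Gamma)^{O(k\ell)}$ for arbitrary costs and arbitrary $k$? Our additional factor $k$ in the exponent comes from the discrepancy of corners and from the number of buckets.

Second, can $\Gamma$ be removed from the base, giving $(k\ell)^{O(k\ell)}$ for every pattern of overlap?

Third, Theorem 5.1 assumes unit weights, whereas Theorem 4.1 and the algorithm of [2] accept weights written in binary. Does Theorem 5.1 extend to such weights?

## References

1. S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, N. Purohit, K. Simonov. FPT approximation for fair minimum-load clustering. arXiv:2107.09481.
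2. S. Bandyapadhyay, F. V. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. ICALP 2021. Numbering follows arXiv:2007.10137.
3. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.
4. S. K. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.
5. I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019.
6. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.
7. A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory of Computing Systems* 62, 2018.
8. S. Bhore, A. Gadekar, T. Inamdar. Clustering under constraints: efficient parameterized approximation schemes. arXiv:2504.06980.
9. D. Dadush, F. Eisenbrand, T. Rothvoss. From approximate to exact integer programming. IPCO 2023.
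10. D. Dadush, A. Léonard, L. Rohwedder, J. Verschae. Optimizing low dimensional functions over the integers. IPCO 2023; arXiv:2303.02474.
11. A. Dhar, T. Randolph, K. Węgrzycki. Integer programming with polyhedral constraints on the image. arXiv:2611.17311.
12. H. Edelsbrunner. The union of balls and its dual shape. *Discrete & Computational Geometry* 13, 1995.
13. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 2006.
14. D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric $k$-median/means. IPEC 2020.
15. R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* 12, 1987.
16. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.
17. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
18. C. H. Papadimitriou. On the complexity of integer programming. *Journal of the ACM* 28, 1981.
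19. V. Reis, T. Rothvoss. The subspace flatness conjecture and faster integer programming. FOCS 2023.
20. L. Rohwedder, K. Węgrzycki. Fine-grained equivalence for problems related to integer linear programming. ITCS 2025; arXiv:2409.03675.
21. K. Jansen, L. Rohwedder. On integer programming, discrepancy, and convolution. *Mathematics of Operations Research* 48, 2023.
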